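# Scenario Design with Relative Slack: A Sample Size Nearly Linear in the Order of the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of scenarios that certifies a robust convex design is known to be proportional to the number of design variables. In Lyapunov-based control this number is quadratic in the order of the plant. We show that, once a relative slack $\eta$ is allowed, it can be replaced by the barrier parameter $\nu$ of the cone in which the design variable lies. For $n\times n$ positive definite matrices, $\nu=n$.

For arbitrary convex uncertain constraints on a convex domain of condition number $\kappa$, we prove that $O\big((\nu\eta^{-2}(1+\ln\ln\kappa)^4+\ln(1/\beta))/\epsilon\big)$ scenarios suffice to compute a design whose cost is at most the robust optimum. With confidence $1-\beta$, this design is within relative distance $\eta$ of the feasible set of each constraint, except for a set of constraints of probability $\epsilon$. For fixed $\eta$ and $\kappa$, discrete-time state-feedback synthesis by linear matrix inequalities therefore needs a number of sampled plants that is linear in the number of states and inputs, at the price of a factor $1+O(\eta)$ in contraction rate and performance. For discrete-time quadratic stability no condition number is needed, and the dependence on the order is $n\ln^4 n$. On the semidefinite cone, with $\kappa$ fixed, our bound and the classical one together are optimal up to a constant for small $\epsilon$, $\beta$ and $\eta$. Without slack, every method needs order $n^2/\epsilon$ scenarios.

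**Keywords and phrases:** Scenario approach, Robust control, Sample complexity, Self-concordant barriers, Linear matrix inequalities.

## 1 Introduction

The scenario approach of Calafiore and Campi [9] replaces the infinitely many constraints of a robust convex program by a finite random sample of them. Its central result is that the sample size depends on the problem only through the number $n_\theta$ of design variables. In its sharp form [7, 10], the result says that

$$N\asymp \frac{n_\theta+\ln(1/\beta)}{\epsilon} \tag{1}$$

scenarios give violation probability at most $\epsilon$ with confidence $1-\beta$.

The method was conceived for control problems expressed by linear matrix inequalities (LMIs). There the design variables are Lyapunov matrices and feedback gains, so $n_\theta$ is of order $n^2$ for a plant of order $n$. Every scenario adds a matrix inequality to the program and, if plants are obtained by identification, costs an experiment. It is thus a basic question how many plants one must see in order to design a controller for most of them.

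A control specification is seldom meant to hold to the last digit. If the sampled plants can be made to contract at rate $0.9$, a controller that achieves rate $0.91$ on unseen plants is usually acceptable. We show that a tolerance of this kind changes the answer from quadratic to linear in $n$. A gain with $n^2$ entries and its Lyapunov function can then be determined, for large $n$, from far fewer plants than they have entries.

The main result (Theorem 1) is not specific to LMIs. The design variable ranges over a convex subset of a cone, the uncertain constraints are arbitrary closed convex sets, and slack is measured by the order that the cone induces. The role of $n_\theta$ in (1) is taken by the parameter $\nu$ of a self-concordant barrier for the cone, which is the quantity that governs the iteration count of interior-point methods [26]. The other factors are $\eta^{-2}$, where $\eta$ is the slack, and a power of $\ln\ln\kappa$, where $\kappa$ is the condition number of the domain. For quadratic stability we remove $\kappa$ altogether (Theorem 3). We also prove lower bounds that hold for every algorithm (Theorem 4).

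Section 2 reviews earlier work and states the problem. Section 3 gives the main theorem and the algorithm, Section 4 the applications to control, and Section 5 the lower bounds. Section 6 concludes. The proofs of the theorems are in the appendices.

## 2 Sample Size and the Number of Design Variables

### 2.1 Previous work and contribution of this paper

**Bounds without slack.** Bound (1) is attained by fully supported problems [10]; see [2] for explicit constants and [8] for recent sharp refinements. The number $n_\theta$ can be reduced when the constraints involve few directions [28] or depend on the uncertainty in a special way [29]. It can also be replaced, a posteriori, by the observed number of support constraints [11]. Vapnik–Chervonenkis bounds for uncertain LMIs again grow with $n_\theta$ [12]. Theorem 4 shows that no a-priori bound for general plant families can be $o(n^2)$ if slack is excluded.

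**Bounds with slack.** Lauer [23] obtains dimension-free bounds from an additive margin, for constraints composed of linear forms in given features. These bounds grow with the square of the ratio of Euclidean norms to the margin. Constraint scaling [13] improves the dependence on $\epsilon$ under assumptions on the tails of the distribution. For scalar comparisons between Euclidean distances, a multiplicative margin is known to give nearly linear sample sizes [3]. Theorem 1 assumes nothing about the distribution or about the form of the convex constraints, and its notion of slack does not depend on the coordinates.

**Origin of the tools.** Our first tool is a Helly theorem with relative error (Theorem 2). It is a dual counterpart of the spectral sparsification theorem of Batson, Spielman and Srivastava [5, 15]. Saunderson [27] extended sparsification to cones with self-concordant barriers, and bounds linear in $\nu$ for all such cones are given by Friedland [20] and in work of Liu reported there. Euclidean Helly theorems without dimension appear in [1]. We give a short direct proof of the version we need.

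We also use Bregman projections [6], a perceptron-type count of corrections as in log-determinant metric learning [21], and the sample compression argument [18, 24].

**What is new.** A Helly theorem shows that few constraints certify *infeasibility*. A sample size bound needs few constraints that *determine a design* satisfying all the others. The exact theory passes from the first statement to the second because the support constraints reproduce the optimizer. With slack this step fails: a few constraints give information on the optimal value, but their optimizer need not be nearly feasible. We bridge this gap by a procedure that repeatedly halves a Bregman divergence, paying for each halving with either a few scenarios or a small part of the slack. To our knowledge, the resulting bounds are the first a-priori sample sizes subquadratic in the plant order for the problems of Section 4 with unstructured uncertainty.

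### 2.2 A prototype design problem on a cone

Let $\mathcal K\subset\mathbb R^{n_\theta}$ be a closed, convex, pointed cone with nonempty interior, and write $x\preceq y$ for $y-x\in\mathcal K$. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$; necessarily $\nu\ge1$ [26]. The main example is the cone $\mathbb S^n_+$ of positive semidefinite matrices, with

$$F(P)=-\ln\det P,\qquad \nu=n,\qquad n_\theta=n(n+1)/2 .$$

A second-order cone of any dimension has $\nu=2$, and the parameters of a product of cones add.

Relative error on $\operatorname{int}\mathcal K$ is measured by Thompson's metric

$$d(x,y)\doteq\min\{\ell\ge0:\ e^{-\ell}y\preceq x\preceq e^{\ell}y\}.$$

We consider the robust convex program

$$\text{RCP}:\quad \min_{\theta\in\Theta}c^T\theta\quad\text{subject to: } f(\theta,\delta)\le0,\quad\forall\delta\in\Delta .$$

Its scenario version $\text{RCP}_N$ imposes the constraint only at $N$ independent samples $\delta^{(1)},\dots,\delta^{(N)}$, drawn from a probability Prob on $\Delta$.

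**Assumption 1 (convexity)** *For every $\delta\in\Delta$, the set $\mathcal X_\delta\doteq\{\theta\in\Theta: f(\theta,\delta)\le0\}$ is closed and convex.* ⋆

**Assumption 2 (domain)** *The set $\Theta$ is nonempty, compact and convex. A point $\bar\theta\in\operatorname{int}\mathcal K$ and a number $\kappa\ge e^2$ are given such that $\kappa^{-1}\bar\theta\preceq\theta\preceq\bar\theta$ for all $\theta\in\Theta$.* ⋆

The set $\Theta$ may include any convex constraints that are free of uncertainty, such as linear equations or sparsity patterns. As in [9], all events that we consider are assumed measurable.

## 3 Scenario Optimization with Relative Slack

For a closed convex set $\mathcal C\subseteq\Theta$ and $\ell\ge0$, let

$$\mathcal C[\ell]\doteq\{\theta\in\Theta:\ d(\theta,y)\le\ell\text{ for some }y\in\mathcal C\}.$$

This set is compact and convex, since the condition $d(\theta,y)\le\ell$ is closed and jointly convex in $(\theta,y)$. By the triangle inequality, $(\mathcal C[\ell])[t]\subseteq\mathcal C[\ell+t]$.

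**Definition 1 (violation probability with slack)** *For $\theta\in\Theta$ and $\eta\ge0$, let*

$$V_\eta(\theta)\doteq\text{Prob}\{\delta\in\Delta:\ \theta\notin\mathcal X_\delta[\eta]\}.$$ ⋆

The usual violation probability is $V_0$. In Section 4, $\theta\in\mathcal X_\delta[\eta]$ will imply that the controller obtained from $\theta$ meets, on plant $\delta$, a specification relaxed by a factor $1+O(\eta)$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Fix $\epsilon,\beta\in(0,1)$ and $\eta\in(0,1]$, set $\Lambda\doteq3+\lceil\log_2\ln\kappa\rceil$, and draw*

$$N=N(\epsilon,\beta,\eta)\doteq\Big\lceil\frac1\epsilon\Big\rceil\,\Big\lceil\frac{170\,\nu\,\Lambda^4}{\eta^2}+2\ln\frac1\beta\Big\rceil \tag{2}$$

*scenarios. The algorithm of Section 3.2 either finds that $\text{RCP}_N$, and hence RCP, is infeasible, or returns a point $\hat\theta\in\Theta$ whose cost $c^T\hat\theta$ is at most the optimal value of $\text{RCP}_N$, and hence of RCP. For every Prob, the probability that it returns a point with $V_\eta(\hat\theta)>\epsilon$ is at most $\beta$.* ⋆

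The proof is in Appendix A.

**Remark 1 (size of the bound)** The number of variables does not appear in (2), and the domain may be very large: $\kappa=10^{100}$ gives $\Lambda=11$. The constants have not been optimized, and (2) is numerically smaller than (1) only for very large problems. The theorem is a statement about the order of growth. ⋆

**Remark 2 (computation)** The algorithm solves a number of convex programs that is polynomial in $N$, each built from the sampled constraints. As is customary, we assume that these are solved exactly. The guarantee concerns the output of this algorithm. We make no claim about the ordinary solution of $\text{RCP}_N$. ⋆

### 3.1 A Helly theorem with relative error

**Theorem 2** *Let $Q,\mathcal C_1,\dots,\mathcal C_M$ be compact convex subsets of $\operatorname{int}\mathcal K$, and let $t\in(0,1]$. Suppose that no point of $Q$ is within distance $t$ of every $\mathcal C_i$. Then there is a set $T\subseteq\{1,\dots,M\}$ with $|T|\le85\nu/t^2$ such that $Q\cap\bigcap_{i\in T}\mathcal C_i=\emptyset$.* ⋆

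The proof, in Appendix A.2, is constructive. We call $T$ a *core* for $Q$ and the sets $\mathcal C_i$.

### 3.2 The algorithm

The Bregman divergence of the barrier is

$$D(y,x)\doteq F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$

The *projection* of $x$ on a convex set is the minimizer of $D(\cdot,x)$ over that set.

Split the scenarios into $M$ batches of size $\lceil1/\epsilon\rceil$, and let $\mathcal C_i$ be the intersection of the sets $\mathcal X_\delta$ over batch $i$. If $\bigcap_i\mathcal C_i=\emptyset$, report infeasibility. Otherwise put

$$L\doteq\Lambda-3,\qquad t\doteq\eta/\Lambda,\qquad J(\ell)\doteq\min\Big\{c^T\theta:\ \theta\in\bigcap_i\mathcal C_i[\ell]\Big\},$$

and proceed in three stages.

**Stage 1 (fixing the cost).** If $J(2t)=J(t)$, let $T_0=\emptyset$. Otherwise let $T_0$ be a core for $\{\theta\in\Theta:c^T\theta\le J(2t)\}$ and the sets $\mathcal C_i$. Define

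$$\bar J\doteq\min\Big\{c^T\theta:\ \theta\in\Theta\cap\bigcap_{i\in T_0}\mathcal C_i\Big\},\qquad\Theta'\doteq\{\theta\in\Theta:c^T\theta\le\bar J\}.$$

**Stage 2 (halving).** Let $x_0$ be the projection of $\bar\theta$ on $\Theta'$. Put $\ell_0=2t$ and $R_r=2^{-r}\nu\ln\kappa$ for $r\ge0$. For $r=1,\dots,L$, let

$$Q_r\doteq\{\theta\in\Theta':D(\theta,x_{r-1})\le R_r\},$$

and do one of the following.

- (a) If $Q_r$ meets $\bigcap_i\mathcal C_i[\ell_{r-1}+t]$, set $T_r=\emptyset$, $x_r=x_{r-1}$ and $\ell_r=\ell_{r-1}+t$.
- (b) Otherwise let $T_r$ be a core for $Q_r$ and the sets $\mathcal C_i[\ell_{r-1}]$. Let $x_r$ be the projection of $x_{r-1}$ on $\Theta'\cap\bigcap_{i\in T_r}\mathcal C_i[\ell_{r-1}]$, and set $\ell_r=\ell_{r-1}$.

**Stage 3 (correction).** Start with $T_{L+1}=\emptyset$ and $\theta=x_L$. While some index $i$ has $\theta\notin\mathcal C_i[\ell_L+t]$, add it to $T_{L+1}$ and replace $\theta$ by the projection of $x_L$ on $\Theta'\cap\bigcap_{j\in T_{L+1}}\mathcal C_j[\ell_L]$. Return the final point as $\hat\theta$.

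Each round of Stage 2 halves an upper bound on the divergence between the current point and the designs that are feasible with slack $\ell_r$. Step (a) pays for this with slack, and step (b) with scenarios. After $L$ rounds the bound is at most $\nu$, so few corrections remain.

## 4 Robust Convex Programs in Control

Call an uncertain LMI a *comparison inequality* if it reads $\mathcal G(\theta,\delta)\preceq\mathcal H(\theta,\delta)$, where both sides are affine in $\theta$, with positive semidefinite constant terms and linear parts that map $\mathcal K$ to positive semidefinite matrices. If $y$ satisfies such an inequality and $d(\theta,y)\le\eta$, then

$$\mathcal G(\theta,\delta)\preceq e^\eta\mathcal G(y,\delta)\preceq e^\eta\mathcal H(y,\delta)\preceq e^{2\eta}\mathcal H(\theta,\delta). \tag{3}$$

No bound on the data of the inequality is needed. Throughout this section the plant matrices are arbitrary functions of $\delta$, and $\rho>0$ is a prescribed contraction rate.

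### 4.1 Quadratic stability

For $x^+=A(\delta)x$ with $x\in\mathbb R^n$, say that $P\succ0$ *certifies rate* $\rho$ for $A$ if

$$APA^T\preceq\rho^2P. \tag{4}$$

This is a comparison inequality. Its special structure lets us dispense with Assumption 2.

**Theorem 3** *Fix $\epsilon,\beta\in(0,1)$ and $\eta\in(0,1]$. Draw $N(\epsilon,\beta,\eta/2)$ matrices, where (2) is evaluated with $\nu=n$ and $\kappa=e^{12n^2}$, so that*

$$N=O\left(\frac1\epsilon\Big(\frac{n\ln^4(2n)}{\eta^2}+\ln\frac1\beta\Big)\right).$$

*There is an algorithm that returns a matrix $\hat P\succ0$ whenever some $P\succ0$, of any condition number, certifies rate $\rho$ for all the sampled matrices. For every Prob, the probability that it returns a matrix with*

$$\text{Prob}\{\delta:\ \hat P\text{ does not certify rate }e^\eta\rho\text{ for }A(\delta)\}>\epsilon$$

*is at most $\beta$.* ⋆

The proof is in Appendix B.

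### 4.2 State-feedback $H_\infty$ and $H_2$ synthesis

Consider the uncertain plant

$$x^+=Ax+B_1w+B_2u,\qquad z=Cx+D_1w+D_2u,$$

with $n_x$ states and $n_u$ control inputs. In the standard covariance parameterization, the design variable is $\theta=(X,g)$, with

$$X=\begin{bmatrix}P&Y^T\\Y&Z\end{bmatrix}\in\mathbb S_+^{n_x+n_u},\qquad g\in\mathbb R_+ .$$

The gain is $K=YP^{-1}$, and the objective is $g$. The $H_\infty$ constraint is

$$\begin{bmatrix}A&B_2\\C&D_2\end{bmatrix}X\begin{bmatrix}A&B_2\\C&D_2\end{bmatrix}^T+\begin{bmatrix}B_1\\D_1\end{bmatrix}\begin{bmatrix}B_1\\D_1\end{bmatrix}^T\preceq\begin{bmatrix}\rho^2P&0\\0&gI\end{bmatrix}. \tag{5}$$

For $D_1=0$, the $H_2$ constraints are

$$[A\ \ B_2]X[A\ \ B_2]^T+B_1B_1^T\preceq\rho^2P,\qquad\operatorname{Tr}\,[C\ \ D_2]X[C\ \ D_2]^T\le g. \tag{6}$$

**Corollary 1** *Let $\Theta$ satisfy Assumption 2, let $e^\eta\rho<1$, and suppose that the robust problem with constraint (5) is feasible on $\Theta$, with optimal value $\gamma_*^2$. Apply Theorem 1 with $\nu=n_x+n_u+1$. With confidence $1-\beta$, the resulting gain gives closed-loop spectral radius at most $e^\eta\rho$ and $H_\infty$ norm at most $e^\eta\gamma_*$, on a set of plants of probability at least $1-\epsilon$. The same holds with (6) and the $H_2$ norm.* ⋆

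**Proof.** Let $\hat\theta=(X,g)\in\mathcal X_\delta[\eta]$; Theorem 1 gives $g\le\gamma_*^2$. By (3), the constraints hold at $\hat\theta$ with their right sides multiplied by $e^{2\eta}$. By a Schur complement,

$$X\succeq\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^T,$$

so $X$ may be replaced by this smaller matrix on the left sides.

With $W(x)=x^TP^{-1}x$ and $u=Kx$, inequality (5) then says that

$$\frac{W(x^+)}{e^{2\eta}\rho^2}+\frac{|z|^2}{e^{2\eta}g}\le W(x)+|w|^2 .$$

Taking $w=0$ gives the bound on the spectral radius, and summing over time gives the bound on the norm. Inequalities (6) give the same spectral radius and show that $P$ dominates the closed-loop controllability Gramian. The squared $H_2$ norm is therefore at most $e^{2\eta}g$. ⋆

### 4.3 Parameter-dependent Lyapunov functions

Let $U=\begin{bmatrix}G\\R\end{bmatrix}$, $H=(G+G^T)/2\succ0$ and $S=[A\ \ B_2]/\rho$. The condition of de Oliveira, Bernussou and Geromel [16] is

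$$\begin{bmatrix}P&SU\\U^TS^T&2H-P\end{bmatrix}\succeq0\quad\text{for some symmetric }P. \tag{7}$$

It implies that $A+B_2RG^{-1}$ has spectral radius at most $\rho$. We let $P$ depend arbitrarily on $\delta$, as in [19], so that only $U$ is common to all plants.

Take as design variable

$$X=\begin{bmatrix}H&U^T\\U&Z\end{bmatrix}\in\mathbb S_+^{2n_x+n_u}.$$

Include the equation $2H=G+G^T$ in $\Theta$, and define $\mathcal X_\delta$ by (7) together with $SZS^T\preceq5H$. This set is convex, and it is closed because $0\preceq P\preceq2H$. The extra inequality is no restriction for bounded plant families. Indeed, (7) implies $SUH^{-1}U^TS^T\preceq4H$, so one may take $Z=UH^{-1}U^T+\tau I$ with $\tau>0$ small.

**Corollary 2** *Let $\Theta$ satisfy Assumption 2, and suppose that the robust problem just described is feasible on $\Theta$. Apply Theorem 1 with $\nu=2n_x+n_u$. With confidence $1-\beta$, the result satisfies (7) with $\rho$ replaced by $\big(1+\tfrac52(e^{2\eta}-1)\big)\rho$, on a set of plants of probability at least $1-\epsilon$.* ⋆

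**Proof.** Let $d(\hat X,X)\le\eta$, where $X\in\mathcal X_\delta$ satisfies (7) with the matrix $P$. The matrix $\Xi=\hat X-e^{-\eta}X$, with blocks $H_\Xi,U_\Xi,Z_\Xi$, satisfies $0\preceq\Xi\preceq(e^\eta-e^{-\eta})X$. Hence $SZ_\Xi S^T\preceq\alpha\hat H$ with $\alpha=5(e^{2\eta}-1)$, and

$$\begin{bmatrix}\alpha\hat H&SU_\Xi\\U_\Xi^TS^T&2H_\Xi\end{bmatrix}\succeq0 .$$

Add $e^{-\eta}$ times (7) and divide by $1+\alpha/2$. The result is (7) for $\hat U$, with rate $(1+\alpha/2)\rho$ and with $\hat P=(e^{-\eta}P+\alpha\hat H)/(1+\alpha/2)$. ⋆

### 4.4 Other problems

Suppose that $\delta$ is measured, and let the columns of $B_\perp$ span the kernel of $B_2^T$. A scheduled gain $K(\delta)$ for which $P$ certifies rate $\rho$ exists exactly when

$$B_\perp^TAPA^TB_\perp\preceq\rho^2B_\perp^TPB_\perp .$$

This is a comparison inequality, and Theorem 1 applies with $\nu=n_x$.

Continuous-time stabilization with the poles confined to a disk is covered by applying the above results to $(I+hA,hB_2)$, for a fixed $h>0$. We make no claim for continuous-time problems without such a restriction.

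## 5 Examples that Bound the Sample Size from Below

The next theorem concerns arbitrary, possibly randomized, algorithms. An algorithm *succeeds* if, for every distribution of the stated kind, its output meets the stated requirement with confidence $1-\beta$.

**Theorem 4** *Let $n\ge2$, $0<\epsilon\le1/8$, $0<\beta\le1/6$ and $0\le\eta\le1/78$. Define*

$$p_1=\lfloor\min\{n/2,(78\eta)^{-2}\}\rfloor,\qquad p_2=\lfloor\min\{n/2,(8\eta)^{-1}\}\rfloor,\qquad\rho^2=1-\frac1{4p_2},$$

*so that $e^\eta\rho<1$. A successful algorithm needs*

$$N\ge\max\left\{\frac{np}{128\,\epsilon},\ \frac1{3\epsilon}\ln\frac1{2\beta}\right\}$$

*samples in each of the following problems.*

1. *($p=p_1$) The samples are linear inequalities on $\Theta=\{P\in\mathbb S^n_+:\frac12I\preceq P\preceq\frac32I\}$, and those in the support of Prob have a common solution. The output must satisfy $V_\eta(\hat P)\le\epsilon$.*
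2. *($p=p_2$) The samples are $n\times n$ matrices, and a common $P$ certifies rate $\rho$ on the support of Prob. The output $\hat P\succ0$ must satisfy $A\hat PA^T\prec\hat P$ with probability at least $1-\epsilon$.*
3. *($p=p_2$) The samples are plants $(A,B_2)$ with $n$ states and $n$ inputs. A common $X$ of condition number at most $16n$ satisfies the first inequality of (6), with $B_1=0$, on the support of Prob. The output $\hat K$ must make $A+B_2\hat K$ Schur stable with probability at least $1-\epsilon$.* ⋆

The proof is in Appendix C.

**Remark 3 (optimality)** Combine part 1 with (1) and (2). For the domain of part 1, and in the parameter range of Theorem 4, the smallest sample size that works for all convex constraints is, up to absolute constants,

$$\frac1\epsilon\Big(\min\Big\{n^2,\ \frac n{\eta^2}\Big\}+\ln\frac1\beta\Big).$$

Parts 2 and 3 show that the dependence on $n$ in Theorem 3 and Corollary 1 is optimal for fixed $\eta$, up to logarithmic factors. Taking $\eta=0$ shows that order $n^2/\epsilon$ plants are necessary when there is no slack. ⋆

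## 6 Conclusions

With a relative slack, and up to a doubly logarithmic dependence on the domain, the sample size of convex scenario design is bounded in terms of the barrier parameter of the cone. For the discrete-time analysis and synthesis problems considered here, this lowers the number of sampled plants from quadratic to nearly linear in the order of the plant.

Two questions remain open. We have removed the dependence on $\kappa$ only for quadratic stability. For the control problems, the dependence on the slack lies between $\eta^{-1}$ and $\eta^{-2}$.

## A Technical preliminaries and proof of Theorem 1

### A.1 Preliminaries

Write $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$ and $\omega(r)=r-\ln(1+r)$. The function $\omega$ is increasing for $r\ge0$, and $\omega(r)\ge r^2/(2+2r)$. Let $\mathcal K^*$ be the dual cone. We use the following standard facts, valid for $x,y\in\operatorname{int}\mathcal K$; see [26, Ch. 2] and [25, Ch. 5].

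- **(F1)** $F(sx)=F(x)-\nu\ln s$ and $\nabla F(sx)=\nabla F(x)/s$ for $s>0$, and $\langle\nabla F(x),x\rangle=-\nu$. The map $-\nabla F$ sends $\operatorname{int}\mathcal K$ onto $\operatorname{int}\mathcal K^*$. In particular, $F$ is nonincreasing for the order $\preceq$.
- **(F2)** $-\|h\|_x\,x\preceq h\preceq\|h\|_x\,x$ for every $h$.
- **(F3)** $D(y,x)\ge\omega(\|y-x\|_x)$.

The function $F$ is strictly convex, so projections are unique. If $x'$ is the projection of $x$ on a convex set that contains $z$, then

$$D(z,x')+D(x',x)\le D(z,x). \tag{8}$$

Indeed, the right side minus the left side equals $\langle\nabla F(x')-\nabla F(x),z-x'\rangle$, which is nonnegative by the optimality of $x'$.

### A.2 Proof of Theorem 2

We may assume that all the sets are nonempty.

*Homogenization.* Pass to the cone $\tilde{\mathcal K}=\mathcal K\times\mathbb R_+$, with barrier $\tilde F(x,s)=F(x)-\ln s$ and parameter $\tilde\nu=\nu+1\le2\nu$. Let $\tilde Q=Q\times\{1\}$, and let $\tilde{\mathcal C}_i$ be the closed convex cone generated by $\mathcal C_i\times\{1\}$. Put $\tau=2t/5$.

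There are no $x\in\tilde Q$ and $y_i\in\tilde{\mathcal C}_i$ with

$$(1-\tau)x\preceq y_i\preceq(1+\tau)x\quad\text{for all }i. \tag{9}$$

Otherwise the last coordinate of each $y_i$ would lie in $[1-\tau,1+\tau]$. Dividing by it, we would find a point of $Q$ whose distance from every $\mathcal C_i$ is at most $\ln\frac{1+\tau}{1-\tau}\le\frac{2\tau}{1-\tau^2}\le t$.

*Separation.* The impossibility of (9) says that the compact convex set

$$\big\{\big((1+\tau)x,\,-(1-\tau)x\big)_{i=1}^M:\ x\in\tilde Q\big\}$$

is disjoint from the convex cone

$$\big\{(y_i+v_i,\,-y_i+v_i')_{i=1}^M:\ y_i\in\tilde{\mathcal C}_i,\ v_i,v_i'\in\tilde{\mathcal K}\big\}.$$

This cone is closed. Along a convergent sequence, $v_i+v_i'$ is bounded, so $v_i$ and $v_i'$ are bounded because $\tilde{\mathcal K}$ is pointed, and then so is $y_i$.

Choose a functional $(q_i,p_i)_{i=1}^M$ that is nonnegative on the cone and negative on the compact set. Then $p_i,q_i\in\tilde{\mathcal K}^*$. With $a_i=p_i-q_i$, $w_i=p_i+q_i$ and $w=\sum_iw_i$, we have

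$$\langle a_i,y\rangle\le0\ \text{ on }\tilde{\mathcal C}_i,\qquad\sum_i\langle a_i,x\rangle>\tau\langle w,x\rangle\ \text{ on }\tilde Q. \tag{10}$$

Adding the same small interior point of $\tilde{\mathcal K}^*$ to $p_1$ and $q_1$ preserves (10), by compactness. We may thus assume $w\in\operatorname{int}\tilde{\mathcal K}^*$. By (F1), there is $v\in\operatorname{int}\tilde{\mathcal K}$ with $\nabla\tilde F(v)=-w$, and $\langle w,v\rangle=\tilde\nu$.

*A potential of small range.* For an index set $T$, let

$$\mathcal S_T=\{sx:\ s>0,\ x\in\tilde Q,\ \langle w,sx\rangle=\tilde\nu\}\cap\bigcap_{i\in T}\tilde{\mathcal C}_i .$$

This set is compact and convex, and it is empty exactly when $Q\cap\bigcap_{i\in T}\mathcal C_i$ is empty. For $z\in\mathcal S_\emptyset$, monotonicity and convexity of $\tilde F$ give

$$\tilde F(v)\ge\tilde F(z+v)\ge\tilde F(2v)-\tfrac12\langle w,z-v\rangle=\tilde F(v)-\tilde\nu\ln2. \tag{11}$$

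*Construction of the core.* Start with $T=\emptyset$. While $\mathcal S_T\neq\emptyset$, let $z$ minimize $\tilde F(\cdot+v)$ over $\mathcal S_T$. Since $\langle w,z\rangle=\langle w,v\rangle$, the second inequality of (10) yields an index $i$ with

$$\langle a_i,z\rangle>\frac\tau2\langle w_i,z+v\rangle .$$

Add $i$ to $T$. If the new set $\mathcal S_T$ is nonempty, let $z'$ be its minimizer, and put $r=\|z'-z\|_{z+v}$. By (10) and (F2),

$$\langle a_i,z\rangle\le\langle p_i-q_i,z-z'\rangle\le r\langle w_i,z+v\rangle .$$

Hence $r>\tau/2=t/5$. The point $z'$ was admissible when $z$ was chosen, so $\langle\nabla\tilde F(z+v),z'-z\rangle\ge0$. By (F3),

$$\tilde F(z'+v)-\tilde F(z+v)\ge\omega(t/5)\ge t^2/60 .$$

By (11), this happens at most $60\tilde\nu\ln2/t^2\le84\nu/t^2$ times. The process therefore ends with $\mathcal S_T=\emptyset$ and $|T|\le1+84\nu/t^2\le85\nu/t^2$. ⋆

### A.3 Few batches determine the design

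Put $h\doteq\lfloor85\nu/t^2\rfloor$. Since $\kappa\ge e^2$, we have $\Lambda\ge4$ and $t\le1/4$.

**Lemma 1** *Let Assumption 2 hold, and let $\mathcal C_1,\dots,\mathcal C_M\subseteq\Theta$ be closed convex sets with a common point. The algorithm of Section 3.2 is well defined and terminates. Its output satisfies $c^T\hat\theta\le J(0)$ and $\hat\theta\in\bigcap_i\mathcal C_i[\eta]$. Moreover, $\hat\theta$ is a fixed function of the $\Lambda-1$ index sets $T_0,\dots,T_{L+1}$, each of size at most $h$, and of the sets $\mathcal C_i$ that they index.* ⋆

**Proof.** *Stage 1.* We claim that

$$J(2t)\le\bar J\le J(0). \tag{12}$$

The second inequality holds because $\bar J$ involves fewer constraints than $J(0)$.

If $J(2t)<J(t)$, the set $\{\theta\in\Theta:c^T\theta\le J(2t)\}$ misses $\bigcap_i\mathcal C_i[t]$. Theorem 2 then provides $T_0$, and $\bar J>J(2t)$.

If $J(2t)=J(t)$, take a minimizer for $J(t)$. All points of $\Theta$ within distance $t$ of it lie in $\bigcap_i\mathcal C_i[2t]$. It is therefore a local, and hence a global, minimizer of $c^T\theta$ on $\Theta$. Thus $\bar J=J(2t)$, and (12) is proved.

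*Stage 2.* We show by induction that, for $r=0,\dots,L$,

$$\text{there is }z\in\Theta'\cap\bigcap_i\mathcal C_i[\ell_r]\text{ with }D(z,x_r)\le R_r. \tag{13}$$

For $r=0$, take a minimizer $z$ for $J(2t)$. It lies in $\Theta'$ by (12). Since $\kappa^{-1}\bar\theta\preceq z\preceq\bar\theta$, (F1) gives $F(z)-F(\bar\theta)\le\nu\ln\kappa$ and $\langle\nabla F(\bar\theta),z-\bar\theta\rangle\ge0$. By (8), $D(z,x_0)\le D(z,\bar\theta)\le R_0$.

In case (a), the test made by the algorithm is exactly (13) for $r$.

In case (b), Theorem 2 applies because $(\mathcal C_i[\ell_{r-1}])[t]\subseteq\mathcal C_i[\ell_{r-1}+t]$. The set on which $x_{r-1}$ is projected contains the point $z$ of step $r-1$, and it is disjoint from $Q_r$. Hence $D(x_r,x_{r-1})>R_r$, and (8) gives

$$D(z,x_r)\le D(z,x_{r-1})-D(x_r,x_{r-1})\le R_{r-1}-R_r=R_r .$$

This proves (13). Note that $R_L\le\nu$ by the choice of $L$.

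*Stage 3.* Every set used for a projection contains the point $z$ given by (13) for $r=L$. So every iterate satisfies $D(\theta,x_L)\le\nu$.

Suppose that index $i$ is added and $\theta$ is replaced by $\theta'$. Then $\theta'\in\mathcal C_i[\ell_L]$ and $\theta\notin\mathcal C_i[\ell_L+t]$, so $d(\theta,\theta')>t$. By (F2), this forces $\|\theta'-\theta\|_\theta>1-e^{-t}\ge7t/8$. The sets used for the projections decrease, so (8) and (F3) give

$$D(\theta',x_L)-D(\theta,x_L)\ge D(\theta',\theta)\ge\omega(7t/8)\ge t^2/4 .$$

The stage therefore ends with $|T_{L+1}|\le4\nu/t^2\le h$. Its output lies in $\Theta'$, so $c^T\hat\theta\le J(0)$ by (12). It also lies in every $\mathcal C_i[\ell_L+t]$, and $\ell_L+t\le(L+3)t=\eta$.

*Reconstruction.* The set $T_0$ and the constraints it indexes determine $\Theta'$ and $x_0$. Since $Q_r$ contains $x_{r-1}$, a core for $Q_r$ is never empty. Thus $T_r=\emptyset$ exactly in case (a). The pairs $(x_r,\ell_r)$ can now be recomputed in turn from the indexed constraints, and $\hat\theta$ is a single projection determined by $T_{L+1}$. ⋆

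### A.4 Proof of Theorem 1

We state the probabilistic step for any notion of an output *accepting* a scenario.

**Lemma 2** *Let $N=\lceil1/\epsilon\rceil M$ be given by (2). Suppose that, whenever an algorithm returns an output, that output accepts all the sampled scenarios. Suppose also that it is a fixed function of $\Lambda$ index sets, each of size at most $h$, and of the batches they index. Then the probability of returning an output that rejects a new scenario with probability greater than $\epsilon$ is at most $\beta$.* ⋆

**Proof.** Let $k=\Lambda h\le85\nu\Lambda^3/\eta^2$, so that $k\le M$. There are at most $(eM/h)^k$ choices of the index sets.

Fix one choice and condition on the batches that it indexes. The corresponding output, if defined, is then fixed. Suppose that its rejection probability exceeds $\epsilon$. Each of the at least $M-k$ other batches is then accepted in full with probability at most $(1-\epsilon)^{\lceil1/\epsilon\rceil}\le e^{-1}$, independently of the others. The probability in question is thus at most $(eM/h)^ke^{-(M-k)}$.

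The inequality $1+\ln x\le x$, at $x=M/(2k)$, gives $k\ln(eM/h)\le M/2+k\ln(2\Lambda)$. Also, $1+\ln(2\Lambda)\le\Lambda$ for $\Lambda\ge4$. The logarithm of our bound is therefore at most

$$-\frac M2+k\Lambda\le-\frac M2+\frac{85\nu\Lambda^4}{\eta^2}\le\ln\beta .$$ ⋆

Now say that $\theta$ accepts $\delta$ if $\theta\in\mathcal X_\delta[\eta]$. A point of $\mathcal C_i[\eta]$ accepts every scenario in batch $i$, and $J(0)$ is the optimal value of $\text{RCP}_N$. Theorem 1 follows from Lemmas 1 and 2, after appending one empty index set. ⋆

## B Proof of Theorem 3

We use one more core to find a domain with $\kappa=e^{12n^2}$ that contains a solution with a slightly larger rate. The key is an interpolation lemma, built from parallel sums [4] in the manner of operator means [22].

**Lemma 3** *Let $0<s\le1/6$. Suppose that $P_*\succ0$ certifies rate $\rho$, and $P\succ0$ certifies rate $e^{2s}\rho$, for a family of $n\times n$ matrices. Then some $P'$ with $32^{-n}P\preceq P'\preceq P$ certifies rate $e^s\rho$ for the family.* ⋆

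**Proof.** After a change of coordinates, $P=I$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P_*$. Write $\bigcup_i[\lambda_i/8,4\lambda_i]$ as a union of disjoint intervals $[a_j,b_j]$, and define

$$\phi(\lambda)=\prod_j\frac{\lambda+a_j}{\lambda+b_j},\qquad P'=\phi(P_*).$$

For $\lambda\ge0$ we have $32^{-n}\le\phi(0)\le\phi(\lambda)\le1$. This gives the bounds on $P'$.

The zeros and poles of $\phi$ interlace, so its residues are negative. Hence

$$\phi(\lambda)=\phi(0)+\sum_jc_j\frac{\lambda}{\lambda+b_j},\qquad c_j>0 .$$

The parallel sum $Y\!:\!Z=(Y^{-1}+Z^{-1})^{-1}$ satisfies

$$x^T(Y\!:\!Z)x=\min_{y+z=x}\big(y^TYy+z^TZz\big).$$

Consequently, $AYA^T\preceq Y'$ and $AZA^T\preceq Z'$ imply $A(Y\!:\!Z)A^T\preceq Y'\!:\!Z'$. We have $P'=\phi(0)I+\sum_jc_j\big(I\!:\!(P_*/b_j)\big)$. Each matrix of the family satisfies $AA^T\preceq e^{4s}\rho^2I$ and $AP_*A^T\preceq\rho^2P_*$, so

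$$AP'A^T\preceq e^{4s}\rho^2\,\phi(e^{-4s}P_*). \tag{14}$$

For $\mu\in[\lambda_i/2,\lambda_i]$,

$$\frac{\mu\phi'(\mu)}{\phi(\mu)}=\sum_j\int_{a_j}^{b_j}\frac{\mu\,dy}{(\mu+y)^2}\ \ge\ \frac{\mu}{\mu+\lambda_i/8}-\frac{\mu}{\mu+4\lambda_i}\ \ge\ \frac45-\frac15>\frac12 .$$

Since $e^{4s}\le2$, integration gives $\phi(e^{-4s}\lambda_i)\le e^{-2s}\phi(\lambda_i)$ for every $i$. With (14), this yields $AP'A^T\preceq e^{2s}\rho^2P'$. ⋆

**Proof of Theorem 3.** Form batches as before, and suppose that some $P_*\succ0$ certifies rate $\rho$ for the whole sample. Let $\mathcal P_i(\sigma)$ be the convex set of matrices $P\succ0$ that certify rate $\sigma$ for batch $i$. For $\sigma\ge\rho$, put

$$E(\sigma)=\min\Big\{D(P,I):\ P\in\bigcap_i\mathcal P_i(\sigma)\Big\},\qquad D(P,I)=\operatorname{Tr}P-n-\ln\det P .$$

The sublevel sets of $D(\cdot,I)$ are compact subsets of the open cone, so this minimum and the projection below exist.

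Let $s=\eta/6$. Lemma 3, applied to the minimizer for $E(e^{2s}\rho)$, gives

$$E(e^s\rho)\le E(e^{2s}\rho)+n^2\ln32. \tag{15}$$

Let $Q=\{P\succ0:D(P,I)\le E(e^{2s}\rho)-1\}$. By (3), a point within distance $s$ of every $\mathcal P_i(e^s\rho)$ lies in $\bigcap_i\mathcal P_i(e^{2s}\rho)$, and so is not in $Q$. Apply Theorem 2 to $Q$ and the sets $Q\cap\mathcal P_i(e^s\rho)$. It gives a core $T$ with $|T|\le85n/s^2$.

Let $P_1$ be the projection of $I$ on the set of $P\succ0$ that lie in $\mathcal P_i(e^s\rho)$ for all $i\in T$. Then $D(P_1,I)>E(e^{2s}\rho)-1$. If $P_2$ is the minimizer for $E(e^s\rho)$, then (8) and (15) give

$$D(P_2,P_1)\le n^2\ln32+1\le6n^2-1 .$$

Every eigenvalue $\lambda$ of $P_1^{-1}P_2$ therefore satisfies $\lambda-\ln\lambda\le6n^2$. It follows that $e^{-6n^2}\le\lambda\le12n^2$.

Set $\bar\theta=12n^2P_1$, $\kappa=e^{12n^2}$ and $\Theta=\{P:\kappa^{-1}\bar\theta\preceq P\preceq\bar\theta\}$. The sets $\mathcal C_i=\Theta\cap\mathcal P_i(e^s\rho)$ all contain $P_2$. Run the algorithm of Section 3.2 on these sets, with $c=0$ and slack $\eta/2$. By Lemma 1 and (3), its output certifies rate $e^{s+\eta/2}\rho\le e^\eta\rho$ for every sampled matrix.

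The output is a fixed function of $T$, of the $\Lambda-1$ index sets of Lemma 1, and of the batches that these index. Here $h=\lfloor340n\Lambda^2/\eta^2\rfloor\ge85n/s^2$, because $\Lambda\ge4$. Lemma 2, with slack $\eta/2$, completes the proof. ⋆

## C Proof of Theorem 4

### C.1 A lower bound from conflicting scenarios

The following is a variant of the argument in [17].

**Lemma 4** *Let $\delta_0$ and $\delta_{l,\pm1}$, $l=1,\dots,m$, be scenarios such that no output accepts both $\delta_{l,1}$ and $\delta_{l,-1}$. Let $\Sigma\subseteq\{\pm1\}^m$ be nonempty. Assume that, for every $l$, at least $3/4$ of the elements of $\Sigma$ remain in $\Sigma$ when their $l$-th sign is flipped.*

*Let $\epsilon\le1/8$ and $\beta\le1/6$. Suppose that an algorithm achieves rejection probability at most $\epsilon$, with confidence $1-\beta$, for every distribution supported on a set $\{\delta_0,\delta_{1,\sigma_1},\dots,\delta_{m,\sigma_m}\}$ with $\sigma\in\Sigma$. Then*

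$$N\ge\frac m{32\epsilon}\qquad\text{and}\qquad N\ge\frac1{3\epsilon}\ln\frac1{2\beta}.$$ ⋆

**Proof.** Draw $\sigma$ uniformly from $\Sigma$. Give mass $8\epsilon/m$ to each $\delta_{l,\sigma_l}$, and the remaining mass to $\delta_0$. Suppose that $N<m/(32\epsilon)$.

For each $l$, the index $l$ is absent from the sample with probability at least $3/4$, independently of $\sigma$. Given its absence, the sample has the same law for two sign vectors that differ only at $l$. The output therefore rejects $\delta_{l,\sigma_l}$ with probability at least $\frac34\cdot\frac34\cdot\frac12=\frac9{32}$.

The fraction $\varphi\in[0,1]$ of rejected indices thus has mean at least $9/32$. Hence $\varphi>1/8$ with probability at least $5/28>\beta$. In that event the rejection probability is at least $8\epsilon\varphi>\epsilon$, a contradiction.

For the second bound, consider the two distributions that give mass $1-2\epsilon$ to $\delta_0$ and mass $2\epsilon$ to $\delta_{1,1}$ or to $\delta_{1,-1}$. Both are admissible. With probability $(1-2\epsilon)^N$, only $\delta_0$ is observed. The algorithm then fails with conditional probability at least $1/2$ for one of the two distributions. So $2\beta\ge(1-2\epsilon)^N\ge e^{-3\epsilon N}$. ⋆

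### C.2 The three constructions

Choose $\lfloor n/(2p)\rfloor$ disjoint blocks of $2p$ coordinates, and split each block into two halves. The indices $l$ are the pairs $(i,j)$ with $i$ in the first half and $j$ in the second half of one block. There are $m\ge np/4$ of them. For $\sigma\in\{\pm1\}^m$, let $E_\sigma$ be the symmetric matrix with $\sigma_l$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. It remains to verify the hypotheses of Lemma 4 in each case.

**Part 1.** A $p\times p$ standard Gaussian matrix has expected norm at most $2\sqrt p$ [14]. By Jensen's inequality, a random sign matrix has expected norm at most $\sqrt{\pi/2}\cdot2\sqrt p$. By Markov's inequality, at least $4/5$ of all $p\times p$ sign matrices have norm at most $13\sqrt p$.

Let $\Sigma$ consist of those $\sigma$ for which every $p\times p$ block of signs has this property. Flipping a fixed sign is injective, so it takes at most a fraction $\frac{1/5}{4/5}=\frac14$ of $\Sigma$ outside $\Sigma$.

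Let $\delta_{l,s}$ be the constraint $sP_{ij}\ge1/(26\sqrt p)$, and let $\delta_0$ be the trivial constraint. For $\sigma\in\Sigma$, the matrix $I+E_\sigma/(26\sqrt p)$ lies in $\Theta$ and satisfies every $\delta_{l,\sigma_l}$. If $\hat P$ is within distance $\eta$ of some $P\in\Theta$, then

$$\|\hat P-P\|\le\tfrac32(e^\eta-1)<\frac1{26\sqrt p},$$

because $\eta\le1/(78\sqrt p)$. Accepting $\delta_{l,s}$ thus forces $s\hat P_{ij}>0$, which cannot hold for both signs.

**Part 2.** Take $\Sigma=\{\pm1\}^m$, and let $\delta_0$ be the zero matrix. For $l=(i,j)$ and $s=\pm1$, let

$$A_{l,s}=ab^T,\qquad a=\frac{e_i+se_j}{\sqrt2},\qquad b=\frac{e_i-se_j}{\sqrt2}.$$

The product $A_{l,s}A_{l,-s}=aa^T$ has eigenvalue $1$. So no $\hat P$ is a strict Lyapunov matrix for both factors.

Put $\tau=1/(4p)$ and $P=I+\tau E_\sigma$. Since $\|\tau E_\sigma\|\le1/4$,

$$P^{-1}\preceq I-\tau E_\sigma+\tfrac43\tau^2E_\sigma^2 .$$

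For $s=\sigma_l$ we have $a^TE_\sigma a=1$, $b^TE_\sigma b=-1$ and $|E_\sigma a|^2\le2p$. Hence $b^TPb=1-\tau$ and $a^TP^{-1}a\le1-\tau+\frac83\tau^2p\le1$. Therefore

$$A_{l,s}PA_{l,s}^T=(b^TPb)\,aa^T\preceq(b^TPb)(a^TP^{-1}a)\,P\preceq\rho^2P .$$

**Part 3.** Take $\Sigma=\{\pm1\}^m$, and let $\delta_0$ be the zero plant. Let $\delta_{l,s}$ be the plant $A=se_je_j^T$, $B_2=-e_je_i^T$. Then $A+B_2K=e_j(se_j^T-e_i^TK)$ has the eigenvalue $s-K_{ij}$. Stability forces $sK_{ij}>0$, which cannot hold for both signs.

Let $K_\sigma$ have the entry $\sigma_l/p$ at each pair $l=(i,j)$, and zeros elsewhere. Then $\|K_\sigma\|\le1$. Set

$$X=\begin{bmatrix}I&0\\K_\sigma&I\end{bmatrix}\begin{bmatrix}I&0\\0&\frac1{2p}I\end{bmatrix}\begin{bmatrix}I&0\\K_\sigma&I\end{bmatrix}^T .$$

The eigenvalues of $X$ lie in $[1/(8p),4]$, so its condition number is at most $32p\le16n$. Its upper left block is $P=I$. For $s=\sigma_l$,

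$$[A\ \ B_2]X[A\ \ B_2]^T=\Big(\big(1-\tfrac1p\big)^2+\tfrac{p-1}{p^2}+\tfrac1{2p}\Big)e_je_j^T=\Big(1-\frac1{2p}\Big)e_je_j^T\preceq\rho^2P .$$

Lemma 4 applies in all three cases, with $m\ge np/4$. ⋆
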